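# On the Number of Equilibria of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely deep attention network represents its input by a fixed point of one input-injected layer. Vuckovic, Baratin and Tachet des Combes proposed to obtain this fixed point from a Lipschitz estimate and Banach's theorem. We determine how far that conclusion extends. Let $\gamma\le 1/2$ be the Lipschitz constant of the value map. Put $\tau=\gamma\ln N$ for Gaussian attention on $N$ tokens, and $\tau=\gamma R^2$ for dot-product attention on a ball of radius $R$. A fixed point always exists, and it is unique if $\tau<1/16$. For large $\tau$, given enough tokens and dimensions, we construct a single input with $\tau^{\Omega(\tau N)}$ attracting fixed points at mutual distance at least $\sqrt\gamma$. We prove a matching upper bound that does not depend on the dimension. In particular, for fixed $\gamma$ and dimension at least $\ln N$, the largest number of unit-separated equilibria of Gaussian attention is $\exp\Theta(N\ln N\ln\ln N)$.

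## 1 Introduction

A weight-tied network applies one layer many times, and a deep equilibrium model (Bai et al., 2019) replaces this iteration by a fixed point. Vuckovic et al. (2021) estimate the Lipschitz constant of self-attention on bounded domains and for the Gaussian potential on all of $\mathbb R^d$. In their Section 6.3 they observe that a constant below one gives an equilibrium determined by the input. We ask what remains of this conclusion when the constant exceeds one.

There are two reasons to ask. First, Lipschitz estimates for attention grow with the length or the magnitude of the input, so they certify a fixed layer only on a limited set of inputs. Second, a Lipschitz constant above one says nothing about the fixed points of a general map. Any useful statement must come from the structure of attention.

We show that existence needs no contraction of the attention layer, while the dimension-free condition for uniqueness can be improved by at most a constant factor. Beyond that threshold, the parameter $\tau$ in the Lipschitz estimate acts as a dimension. At relative resolution $1/s$ there are at most $s^{O(\tau N)}$ equilibria, however wide the network is. This order is attained by attracting equilibria for all $s$ between a constant and $\sqrt\tau$.

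Consider Gaussian attention with fixed $\gamma$, at unit resolution. If each token simply selected one key, there would be at most $N^N$ equilibria. Standard sparsification of the attention matrix gives the upper bound $\exp O(N\ln^2N)$. The true order, $\exp\Theta(N\ln N\ln\ln N)$, lies strictly between these two.

Section 3 fixes notation, and Section 4 describes the model and its contractive regime. Section 5 states the lower and upper bounds, and Section 6 draws consequences. The longer proofs are in the appendices.

## 2 Related Work

Besides Vuckovic et al. (2021), the regularity of attention is studied by Kim et al. (2021), who prove an $O(\ln N)$ maximum-norm estimate for Gaussian attention, and by Castin et al. (2024), who treat dot-product attention on balls. Ganguly and Sengupta (2026) obtain a logarithmic modulus of continuity for Gaussian attention in fixed dimension. Winston and Kolter (2020) and Sittoni and Tudisco (2024) give other conditions under which an equilibrium model has a unique fixed point. Geshkovski et al. (2023) study the clustering of tokens without input injection. We know of no earlier estimate of the number of equilibria of input-injected self-attention outside the regime of uniqueness.

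The closest counting results concern frozen keys. A single query then follows a modern Hopfield network (Ramsauer et al., 2021), whose attractors are modes of a Gaussian mixture. Edelsbrunner et al. (2013) construct isotropic mixtures with superlinearly many modes. On the line, Polyanskiy and Wu (2020) and Kashyap and Krishnapur (2022) obtain many modes from oscillating or periodic mixing measures. Our example borrows that idea and subsamples a high-dimensional product of such measures.

Our upper bound starts from Maurey's sampling method (Pisier, 1981), in the spirit of the sparse game equilibria of Lipton et al. (2003). It also uses the principle that a sample from one law can be described, given another law, at the cost of their relative entropy (Harsha et al., 2010). The additional step is to show that a common sample controls the relative entropy between two equilibria, although their keys differ. This allows the argument to be iterated.

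## 3 Preliminaries

### 3.1 Attention

Let $Z=(z_1,\dots,z_N)\in(\mathbb R^d)^N$, with $N\ge2$. A **similarity function** $a$, a **lookup function** $\ell:\mathbb R^d\to\mathbb R^d$ and a **feedforward map** $f:\mathbb R^d\to\mathbb R^d$ define a layer $\mathbf T$ by
$$
P_{ij}(Z)=\frac{e^{a(z_i,z_j)}}{\sum_k e^{a(z_i,z_k)}},\qquad o_i(Z)=\sum_jP_{ij}(Z)\,\ell(z_j),\qquad \mathbf T(Z)_i=f(o_i(Z)).
$$
This is the single-head Transformer of Vuckovic et al. (2021), written for tokens.

### 3.2 Distances

We write $|\cdot|$ for the Euclidean norm. For $V\in(\mathbb R^d)^N$, set
$$
\|V\|_\infty=\max_i|v_i|,\qquad \|V\|_1=\sum_i|v_i|,\qquad \|V\|_2^2=\sum_i|v_i|^2 .
$$
The **mean distance** between $Z$ and $Z'$ is $\|Z-Z'\|_1/N$, which is at most $\|Z-Z'\|_\infty$. Its minimum over permutations of $Z'$ is the Wasserstein distance $\mathbb W_1(m(Z),m(Z'))$ between the empirical measures. Relative entropy is denoted by $\mathrm{KL}$.

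## 4 Modelling Infinite Depth

**Definition 1 (Equilibrium).** An **equilibrium** of the input $X$ is a solution of $H=\mathbf T(H+X)$. We identify it with the fixed point $Z=H+X$ of
$$
\Phi(Z)=X+\mathbf T(Z).
$$
It is **attracting** if the iterates of $\Phi$ converge to it uniformly on some neighbourhood.

We work in two settings, corresponding to the two regularity theorems of Vuckovic et al. (2021).

**Assumption.** We have $\|f\|_{Lip}\le1$ and $\|\ell\|_{Lip}\le\gamma$, where $0<\gamma\le1/2$, and one of the following holds.

- **Bounded case.** $a(x,y)=\langle x,Ay\rangle$ with $\|A\|\le2$, $f(0)=\ell(0)=0$ and $\|X\|_\infty\le R/2$. Here $E$ is the closed ball of radius $R$ and $\Lambda=R^2$.
- **Gaussian case.** $a(x,y)=-|x-y|^2$ and $X$ is arbitrary. Here $E=\mathbb R^d$ and $\Lambda=\ln N$.

In both cases we put $\tau=\gamma\Lambda$.

Because attention takes convex combinations,
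$$
\|\Phi(Z)\|_\infty\le\|X\|_\infty+|f(\ell(0))|+\gamma\|Z\|_\infty. \tag{1}
$$
Hence $\Phi$ preserves $E^N$, and $E^N$ contains every equilibrium. Let $b_{ij}(Z)\in(\mathbb R^d)^N$ be the gradient of $Z\mapsto a(z_i,z_j)$.

**Lemma 2.** For every $Z\in E^N$ and every $i$,
$$
\sum_jP_{ij}|z_i-z_j|^2\le4\Lambda,\qquad \sum_jP_{ij}\|b_{ij}\|_1^2\le16\Lambda .
$$

*Proof.* In the bounded case, $|z_i-z_j|\le2R$ and $\|b_{ij}\|_1\le4R$. In the Gaussian case, $\|b_{ij}\|_1\le4|z_i-z_j|$. The denominator of $P_{ij}$ is at least one, so $|z_i-z_j|^2\le-\ln P_{ij}$. The first sum is therefore at most the entropy of row $i$, which is at most $\ln N$. ∎

The next statement is the baseline. Its contraction estimate is of the kind proved by Kim et al. (2021).

**Proposition 3.** Every input has an equilibrium. On $E^N$, the map $\Phi$ is $(\gamma+8\tau)$-Lipschitz for $\|\cdot\|_\infty$. In particular, the equilibrium is unique if $\tau<1/16$.

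*Proof.* By (1), $\Phi$ preserves a large closed ball, so Brouwer's theorem gives existence. Along a segment with direction $V$, almost everywhere,
$$
\dot o_i=\sum_jP_{ij}\,\frac{d}{dt}\ell(z_j)+\sum_jP_{ij}\,(\ell(z_j)-o_i)\langle b_{ij},V\rangle .
$$
The variance of $\ell(z_j)$ under row $i$ is at most $4\gamma^2\Lambda$. Cauchy–Schwarz and Lemma 2 give $|\dot o_i|\le(\gamma+8\gamma\Lambda)\|V\|_\infty$. ∎

**Remark 4.** We do not use the $\sqrt{\ln N}$ estimate in Section 5.2 of Vuckovic et al. (2021), which cannot hold as stated. On the line, put $N-1$ tokens at $r=\sqrt{\ln(N-1)}$ and one token at $t$. With identity lookup, the output of the last token has derivative $(1+r^2)/2$ at $t=0$. Since $\mathbb W_1$ matches points of the line in order, the Lipschitz constant is at least $\frac12\ln(N-1)$.

## 5 Counting Equilibria

All equilibria of one input lie within $8\gamma\sqrt\Lambda$ of each other (Lemma 13). We measure resolution relative to the scale $\gamma\sqrt\Lambda$.

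### 5.1 Lower Bound

Put $\Lambda_*=\min\{\Lambda,d,\ln N\}$ and $\tau_*=\gamma\Lambda_*$.

**Theorem 5.** There are absolute constants $c>0$ and $s_0\geq 2$ with the following property. Consider the Gaussian case, or the bounded case with $A=2I$, and let $s_0\le s\le\sqrt{\tau_*}$. Take $f$ to be the identity and $\ell$ to be $\gamma$ times a suitable coordinate projection. Then some input has at least
$$
s^{\,cN\tau_*}
$$
attracting equilibria whose pairwise mean distances are at least $\gamma\sqrt{\Lambda_*}/s$.

*Proof.* See Appendix A. ∎

In the example, a constant fraction of the tokens form an almost rigid memory in dimension $n\asymp\tau_*$. Attention to this memory acts on a query as the identity plus a tiny periodic force. The force has $n^{n/2}$ wells in the unit cube, and $e^{O(n)}$ random keys suffice to reproduce most of them. Each remaining token chooses its own well.

### 5.2 Upper Bound

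**Theorem 6.** There is an absolute constant $C$ such that the following holds in both cases, for every $d$ and every $s\ge2$. A family of equilibria of one input, with pairwise $\|\cdot\|_\infty$-distances at least $\gamma\sqrt\Lambda/s$, has at most
$$
s^{\,CN(1+\tau)}
$$
members.

*Proof.* See Appendix B. ∎

Taking $s=\sqrt\tau$ in both theorems gives the following.

**Corollary 7.** Suppose that $\min\{d,\ln N\}\ge\Lambda$ and $\tau\ge s_0^2$. Over all layers and inputs satisfying the Assumption, the largest number of equilibria at pairwise distance at least $\sqrt\gamma$ is $\tau^{\Theta(\tau N)}$, with absolute implied constants. This holds for the mean distance and for the maximum distance, whether or not the equilibria are required to be attracting.

### 5.3 The Gaussian Case in Every Dimension

In low dimension a volume argument completes the picture.

**Proposition 8.** In the Gaussian case, a family of equilibria of one input with pairwise mean distances at least $\varepsilon$ has at most $(1+4\gamma\sqrt d/\varepsilon)^{Nd}$ members.

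*Proof.* See Appendix C. ∎

**Corollary 9.** Fix $\gamma\in(0,1/2]$ and let $\Lambda_*=\min\{d,\ln N\}$ be sufficiently large. In the Gaussian case, the largest number of equilibria at pairwise mean distance at least $1$ is
$$
\exp\Theta_\gamma\big(N\Lambda_*\ln\Lambda_*\big).
$$
If $d\ge\ln N$, this is $\exp\Theta_\gamma(N\ln N\ln\ln N)$, and the same order holds when separation is measured by $\mathbb W_1(m(H),m(H'))$.

*Proof.* For the lower bound, apply Theorem 5 with $s=\gamma\sqrt{\Lambda_*}/2$. This gives mean distances of at least $2$. For the upper bound, use Proposition 8 if $d<\ln N$, and Theorem 6 with $s=\gamma\sqrt{\ln N}$ otherwise.

Separation in $\mathbb W_1$ implies separation in mean distance, so the upper bound persists. For the lower bound, each permutation of a member of our family is at mean distance less than $1$ from at most one member. A greedy selection thus keeps at least a fraction $1/N!$ of the family at pairwise $\mathbb W_1$-distance at least $1$. This loss is negligible because $\ln N!\le N\ln N$. ∎

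**Optimality of the Estimates.** When $\min\{d,\ln N\}\ge\Lambda$, Proposition 3 and Theorem 5 locate the loss of uniqueness at $\tau\asymp1$. No choice of metric or fixed-point theorem can move it by more than a constant factor. Above the threshold, Corollary 7 shows that Theorem 6 has the correct exponent.

These are worst-case results, and our constants are large. The equilibria in the example attract slowly: the contraction factor we prove is $1-e^{-\Theta(\tau_*)}$. Theorem 6 counts separated equilibria and does not assert that the set of all equilibria is finite. In the bounded case we have not matched it when $R^2$ is much larger than $\min\{d,\ln N\}$.

## 6 Applications

### 6.1 Input Injection

Vuckovic et al. (2021) point out that injection makes the equilibrium depend on the data. In our setting it is also the only source of multiplicity. If all $x_i$ equal $x$, an equilibrium satisfies
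$$
\max_{i,j}|z_i-z_j|\le\gamma\max_{i,j}|z_i-z_j|.
$$
All its tokens then equal the unique solution of $z=x+f(\ell(z))$, whatever the value of $\tau$. With the input of Theorem 5, in contrast, the infinite-depth limit retains $\Omega(\tau_*\ln\tau_*)$ bits per token about the initial hidden state.

### 6.2 Inverting a Residual Block

Contraction is also the usual condition for inverting a residual block (Behrmann et al., 2019). Absorbing a sign into $f$, write the block as $Z\mapsto Z-\mathbf T(Z)$. Its fibre over $X$ is the set of equilibria of $X$.

Consider the Gaussian case with $d\ge\ln N$ and $\tau\ge s_0^2$. In the worst case, $\Theta(\tau\ln\tau)$ extra bits per token are necessary and sufficient to recover every token from the output to accuracy $\sqrt\gamma/3$. For sufficiency, store the index of a nearest point in a maximal $\sqrt\gamma/3$-separated subset of the fibre, and apply Theorem 6. For necessity, the equilibria of Theorem 5 must receive different codes. The storage does not grow with the width $d$.

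### 6.3 Frozen Keys

The example also shows why there can be more equilibria than choices of one key per token. For the vectors $g_1,\dots,g_M$ of Lemma 10, consider the isotropic mixture
$$
p(y)=\sum_\alpha e^{|g_\alpha|^2/2}\,e^{-|y-g_\alpha|^2/2}.
$$
Then $\nabla\ln p=F-\mathrm{id}$, with $F$ as in that lemma. By Banach's theorem, each of the disjoint balls in the lemma contains a zero of this gradient, and the Hessian there is negative definite. So a mixture of $M$ Gaussians with identity covariance can have $M^{\Omega(\ln\ln M)}$ modes.

## 7 Conclusion

For the layers studied here, contraction is unnecessary for the existence of an equilibrium. Given enough tokens and dimensions, it identifies the threshold for uniqueness up to a constant. Above that threshold, the same parameter $\tau$ determines the worst-case number $\tau^{\Theta(\tau N)}$ of separated equilibria. It remains open whether the logarithmic factor in $N\tau\ln\tau$ survives when the equilibria must attract at a fixed rate.

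## Appendix A. Proofs From Section 5.1

Throughout, $n=q^2$ is a perfect square exceeding a sufficiently large absolute constant. Set
$$
K=1300,\qquad M=\lceil e^{300n}\rceil,\qquad r=e^{-30n},\qquad Y=\{0,1/q,\dots,(q-1)/q\}^n .
$$

**Lemma 10.** There are $g_1,\dots,g_M\in\mathbb R^n$ with $|g_\alpha|^2\le Kn$, and a set $Y_0\subset Y$ with $|Y_0|\ge q^n/2$, such that
$$
F(y)=\frac{\sum_\alpha e^{\langle y,g_\alpha\rangle}g_\alpha}{\sum_\alpha e^{\langle y,g_\alpha\rangle}}
$$
satisfies, for every $y\in Y_0$,
$$
|F(y)-y|\le e^{-100n},\qquad \sup_{|u|\le r}\|DF(y+u)\|\le1-2e^{-20n}.
$$

*Proof.* Let $\omega=2\pi q$ and $\eta=e^{-\omega^2/2}$, and let $\varphi$ be the standard normal density. Draw the $g_\alpha$ independently from the density
$$
\prod_{k=1}^n\varphi(t_k)\,\frac{1+\cos\omega t_k}{1+\eta}.
$$
It is at most $2^n$ times the standard Gaussian density, and its Laplace transform is
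$$
\mathcal L(y)=e^{|y|^2/2}\prod_k\frac{1+\eta\cos\omega y_k}{1+\eta}.
$$
For $y\in Y$ we have $\omega y_k\in2\pi\mathbb Z$, so
$$
\mathcal L(y)=e^{|y|^2/2},\qquad\nabla\ln\mathcal L(y)=y,\qquad\nabla^2\ln\mathcal L(y)=(1-\kappa)I,\qquad\kappa=\frac{\eta\omega^2}{1+\eta}.
$$
Since $2\pi^2<20$, we have $3e^{-20n}\le\kappa<1$.

Fix $y\in Y$, put $\xi_\alpha=(1,g_\alpha-y)\in\mathbb R^{1+n}$, and define
$$
S=\frac1M\sum_\alpha\frac{e^{\langle y,g_\alpha\rangle}}{\mathcal L(y)}\,\xi_\alpha\xi_\alpha^{\mathsf T}.
$$
Then $\mathbb ES=\operatorname{diag}(1,(1-\kappa)I)$. With $g$ standard Gaussian, and using $|y|^2\le n$, the Frobenius norm satisfies
$$
\mathbb E\|S-\mathbb ES\|_{\mathrm F}^2\le\frac{2^ne^{|y|^2}}{M}\,\mathbb E\big(1+|g+y|^2\big)^2\le\frac{e^{2n}}M .
$$
Call $y$ good if $\|S-\mathbb ES\|_{\mathrm F}\le e^{-101n}$. Each $y$ fails to be good with probability at most $1/8$. By Markov's inequality, at least half of $Y$ is good with probability at least $3/4$. Also, since $\mathbb Ee^{|g|^2/4}=2^{n/2}$,
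$$
\mathbb P\big(\max_\alpha|g_\alpha|^2>Kn\big)\le M\,2^{3n/2}e^{-Kn/4}\le1/4 .
$$
Fix a sample with both properties, and let $Y_0$ be the set of good points.

Write $S$ in blocks according to $\mathbb R\oplus\mathbb R^n$. Then $F(y)-y=S_{10}/S_{00}$, which gives the first claim. The matrix $DF(y)$ is a covariance matrix and satisfies $0\preceq DF(y)\preceq S_{11}/S_{00}$. Hence $\|DF(y)\|\le1-\kappa+3e^{-101n}$ for good $y$. Finally, $D^2F$ is a third central moment, so its norm is at most $8(Kn)^{3/2}$ everywhere. The second claim follows from $3e^{-101n}+8(Kn)^{3/2}r\le e^{-20n}$. ∎

We now embed many copies of $F$ in one self-attention layer.

**Proposition 11.** There is an absolute constant $C_0$ such that the following holds if $\Lambda_*\ge C_0n/\gamma$. For the layer of Theorem 5, with projection onto the first $n$ coordinates, there is an input with $N'\ge N/2$ distinguished tokens, called probes. For every assignment of points $y_i\in Y_0$ to the probes, this input has an attracting equilibrium in which the first $n$ coordinates of probe $i$ equal $\sqrt{\gamma/2}\,(y_i+u_i)$ for some $|u_i|\le r$.

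*Proof.* **The input.** Put
$$
\rho^2=10Kn/\gamma,\qquad\delta=e^{-\rho^2},\qquad B=\lceil e^{30\rho^2}\rceil,\qquad d_0=\lceil1024\ln B\rceil .
$$
Note that $M\le e^{\rho^2}\le B$. There are unit vectors $e_1,\dots,e_B\in\mathbb R^{d_0}$ with pairwise inner products at most $1/16$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors fails this condition with probability at most $e^{-d_0/512}\le B^{-2}$.

Choose $C_0$ so that the hypothesis implies $N\ge2B$ and $d\ge n+2+2d_0$, and also $R^2\ge104\rho^2$ in the bounded case. We work in $\mathbb R^n\oplus\mathbb R\oplus\mathbb R\oplus\mathbb R^{d_0}\oplus\mathbb R^{d_0}$, and set any further coordinates to zero. Define
$$
\bar w_\alpha=\frac{g_\alpha}{\sqrt{2\gamma}},\qquad c_\alpha=\sqrt{\frac{Kn-|g_\alpha|^2}{2\gamma}},\qquad\text{so that}\qquad|\bar w_\alpha|^2+c_\alpha^2=\rho^2/20 .
$$
The input has two kinds of tokens.

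- For each $\alpha\le M$ there is a class of $\lfloor N/(2M)\rfloor\ge N/(4M)$ **memory tokens**, with input $\big((1-\gamma)\bar w_\alpha,\ c_\alpha,\ 4\rho,\ 3\rho e_\alpha,\ 0\big)$.
- The remaining $N'\ge N/2$ tokens are the **probes**. They are split into $B$ classes of size at most $2N/B$. Class $\beta$ has input $\big(0,\ 0,\ 3\rho,\ 0,\ 4\rho e_\beta\big)$.

Every input vector has squared norm at most $26\rho^2$, as the bounded case requires.

After one application of $\Phi$, each token agrees with its input outside the first block. It therefore suffices to follow the first blocks $w_i\in\mathbb R^n$. Given an assignment $(y_i)$, introduce coordinates $u$ by
$$
w_i=\bar w_\alpha+\delta u_i\quad\text{(memory class }\alpha),\qquad w_i=\sqrt{\gamma/2}\,(y_i+u_i)\quad\text{(probe)}.
$$
Let $U=\{\|u\|_\infty\le r\}$, and let $\Psi$ denote $\Phi$ in these coordinates. Dropping a term that depends only on the query, the scores are $2\langle z_i,z_j\rangle-\theta|z_j|^2$. Here $\theta=0$ in the bounded case and $\theta=1$ in the Gaussian case.

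**Stray attention is small.** The *intended* keys of a memory token are the tokens in its class. The intended keys of a probe are all the memory tokens. Let $p_i$ be the total attention that token $i$ pays to other keys.

Call the last three blocks of a token its *tag*. Every tag has norm $5\rho$, and their inner products are as follows.

| Pair of tokens | Inner product of tags |
|---|---|
| same class | $25\rho^2$ |
| different memory classes | at most $17\rho^2$ |
| memory token and probe | $12\rho^2$ |
| different probe classes | at most $10\rho^2$ |

On $U$, the first two blocks of any token have total squared norm at most $\rho^2/10$. They change each score by at most $0.3\rho^2$. For a memory token, this gives
$$
p_i\le4M\,e^{-16\rho^2+0.6\rho^2}\le\delta^2 .
$$
There are at least $N/4$ memory tokens, so for a probe,
$$
p_i\le4e^{0.6\rho^2}\Big(\frac2B\,e^{26\rho^2}+e^{-4\rho^2}\Big)\le\delta^2 .
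$$

**Comparison with a decoupled map.** Write $O_*(t)$ for a function on $U$ whose value and first derivative, with respect to $\|\cdot\|_\infty$, are at most $\rho^{C'}t$ for an absolute constant $C'$. Since $1/\gamma\le\rho^2$, fixed powers of $\gamma$ can be absorbed in this notation. All scores and all $w_j$ are $O_*(1)$. Softmax, as a map from the maximum norm to the $\ell^1$ norm, has first and second derivatives bounded by absolute constants.

Let $\mu_i$ and $\mu_i'$ be the softmax averages of the $w_j$ over the intended keys and the other keys, respectively. Both are $O_*(1)$. The derivative of $\ln p_i$ is bounded by twice the largest derivative of a score, so $p_i=O_*(\delta^2)$. Hence
$$
\sum_jP_{ij}w_j=\mu_i+p_i(\mu_i'-\mu_i)=\mu_i+O_*(\delta^2).
$$

For a memory token of class $\alpha$, the intended scores equal a common constant plus $O_*(\delta)$. Thus $\mu_i=\bar w_\alpha+\delta\bar u_\alpha+O_*(\delta^2)$, where $\bar u_\alpha$ is the unweighted mean of $u$ over the class. It follows that
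$$
\Psi(u)_i=\gamma\bar u_\alpha+O_*(\delta). \tag{2}
$$

For a probe $i$, the score of a key in memory class $\alpha$ is
$$
\langle y_i+u_i,g_\alpha\rangle+24\rho^2-\theta\,(25+1/20)\rho^2+O_*(\delta).
$$
The memory classes have equal sizes, so $\mu_i=F(y_i+u_i)/\sqrt{2\gamma}+O_*(\delta)$. It follows that
$$
\Psi(u)_i=F(y_i+u_i)-y_i+O_*(\delta). \tag{3}
$$

**The fixed point.** Because $\rho^2\ge20Kn$ and $n$ is large, the errors in (2) and (3) and their derivatives are at most $e^{-100n}$. Lemma 10 and $\gamma\le1/2$ now give
$$
\|\Psi(0)\|_\infty\le2e^{-100n},\qquad\sup_U\|D\Psi\|\le1-e^{-20n}.
$$
Since $2e^{-100n}<e^{-20n}r$, the map $\Psi$ is a contraction of $U$ into itself. Its fixed point has norm at most $2e^{-80n}$, so it is interior to $U$. By continuity, every sufficiently close state in the full space enters $U$ after one application of $\Phi$. The equilibrium is therefore attracting. ∎

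**Proof of Theorem 5.** Let $n=q^2$ be the largest square not exceeding $\tau_*/C_0$. Since $\tau_*\ge s_0^2$, a large $s_0$ ensures that $n$ is large and that $n\ge\tau_*/(4C_0)$. Proposition 11 provides an attracting equilibrium for each of at least $(q/2)^{nN'}$ assignments.

Put $\lambda=2\sqrt{\tau_*}/s\ge2$. Call two assignments *close* if $\sum_i|y_i-y_i'|\le N\lambda$. In that case $q(y-y')$ is a vector in $\mathbb Z^{nN'}$ whose entries have absolute values summing to at most $nN\lambda$. The number of such vectors is at most
$$
e^{nN}\Big(\sum_{k\in\mathbb Z}e^{-|k|/\lambda}\Big)^{nN'}\le e^{nN}(1+2\lambda)^{nN'}\le(3e^2\lambda)^{nN'}.
$$
A greedy selection gives a family of assignments, no two of them close, of size at least
$$
\Big(\frac q{6e^2\lambda}\Big)^{nN'}\ge\Big(\frac s{24e^2\sqrt{C_0}}\Big)^{nN'}\ge s^{nN'/2}\ge s^{N\tau_*/(16C_0)},
$$
provided $s_0$ is large enough. The corresponding equilibria have pairwise mean distance at least
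$$
\sqrt{\gamma/2}\,(\lambda-2r)\ge\sqrt\gamma\,\lambda/2=\gamma\sqrt{\Lambda_*}/s. \qquad ∎
$$

## Appendix B. Proofs From Section 5.2

Fix the layer and the input. For equilibria $Z,Z'$, write $P,P'$ for their attention matrices and $V=Z-Z'$. Put $\Delta_{ij}=a(z_i,z_j)-a(z_i',z_j')$. The softmax denominators cancel in the symmetrized relative entropy of the rows, so
$$
J(Z,Z'):=\sum_i\big[\mathrm{KL}(P_i\|P_i')+\mathrm{KL}(P_i'\|P_i)\big]=\sum_{i,j}(P_{ij}-P_{ij}')\Delta_{ij}. \tag{4}
$$
In both cases $a$ is a quadratic form on $\mathbb R^{2d}$. Therefore
$$
\Delta_{ij}=\langle b_{ij}(Z),V\rangle-a(v_i,v_j)=\langle b_{ij}(Z'),V\rangle+a(v_i,v_j),\qquad|a(v_i,v_j)|\le4\|V\|_\infty^2. \tag{5}
$$

**Definition 12.** A set of equilibria is **$k$-tight** if all its pairs satisfy
$$
\|Z-Z'\|_\infty\le12\gamma\sqrt{\Lambda/k},\qquad J(Z,Z')\le1728\,N\tau/k .
$$
A **sketch of order $k$** lists, for each row $i$, a sequence of $k$ indices in $\{1,\dots,N\}$. Let $\hat P_{ij}$ be the relative frequency of $j$ in list $i$. The sketch **fits** $Z$ if
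$$
\Big|\sum_j(\hat P_{ij}-P_{ij})\,\ell(z_j)\Big|\le3\gamma\sqrt{\Lambda/k}\quad\text{for every }i, \tag{6}
$$
$$
\Big\|\sum_{i,j}(\hat P_{ij}-P_{ij})\,b_{ij}(Z)\Big\|_1\le24N\sqrt{\Lambda/k}. \tag{7}
$$

Condition (6) will control the positions of the tokens. Condition (7) will control the relative entropy, including the part caused by motion of the keys.

**Lemma 13.** The set of all equilibria is $1$-tight and has diameter at most $8\gamma\sqrt\Lambda$.

*Proof.* Lemma 2 gives $|o_i(Z)-\ell(z_i)|\le2\gamma\sqrt\Lambda$. Hence
$$
|v_i|\le|o_i(Z)-o_i(Z')|\le\gamma|v_i|+4\gamma\sqrt\Lambda,
$$
which proves the diameter bound. In (4), use the first expression of (5) against $P$ and the second against $P'$. By Lemma 2,
$$
J\le2N\big(4\sqrt\Lambda\,\|V\|_\infty+4\|V\|_\infty^2\big)\le320N\tau. \qquad ∎
$$

**Lemma 14.** The equilibria fitted by a given sketch of order $k$ form a $k$-tight set.

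*Proof.* Suppose the sketch fits $Z$ and $Z'$. Since $\hat P$ is stochastic, (6) gives
$$
|v_i|\le\Big|\sum_j\hat P_{ij}\big(\ell(z_j)-\ell(z_j')\big)\Big|+6\gamma\sqrt{\Lambda/k}\le\gamma\|V\|_\infty+6\gamma\sqrt{\Lambda/k}.
$$
Thus $\|V\|_\infty\le12\gamma\sqrt{\Lambda/k}$.

Next, write $P-P'=(P-\hat P)+(\hat P-P')$ in (4). Use the first expression of (5) for the first term and the second expression for the other. The entries of each of these two matrices have absolute values summing to at most $2N$. So (7) gives
$$
J\le48N\sqrt{\Lambda/k}\,\|V\|_\infty+16N\|V\|_\infty^2\le(576+2304\gamma)\frac{N\tau}k\le\frac{1728N\tau}k. \qquad ∎
$$

**Proposition 15.** There is an absolute constant $C_1$ such that every finite $k$-tight set $\mathcal S$ has a $2k$-tight subset of size at least $e^{-C_1N(1+\tau)}|\mathcal S|$.

*Proof.* We may assume that $\mathcal S$ is nonempty. Put $k'=2k$ and fix $Z^0\in\mathcal S$. Let $Q^0=\bigotimes_iQ_i^0$ be the law of a sketch whose list $i$ consists of $k'$ independent draws from row $i$ of $P(Z^0)$. We claim that
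$$
Q^0(\text{the sketch fits }Z)\ge e^{-C_1N(1+\tau)}\qquad\text{for every }Z\in\mathcal S. \tag{8}
$$
By averaging, (8) yields one sketch that fits this fraction of $\mathcal S$. Lemma 14 then completes the proof.

Fix $Z\in\mathcal S$, and define $Q_i$ in the same way from $P=P(Z)$. Under $Q_i$, the left side of (6) has second moment at most $4\gamma^2\Lambda/k'$. So the event $\Omega_i$ that (6) holds in row $i$, at order $k'$, has probability at least $5/9$. Let
$$
\tilde Q_i=Q_i(\,\cdot\mid\Omega_i)\le2Q_i,\qquad\tilde Q=\bigotimes_i\tilde Q_i .
$$

*A sketch drawn from $\tilde Q$ fits $Z$ with probability at least $1/2$.* Condition (6) holds surely. Put $\zeta_i=\sum_j(\hat P_{ij}-P_{ij})b_{ij}(Z)$. Under $Q_i$, this is an average of $k'$ independent centred vectors. Lemma 2, the inequality $\|\cdot\|_2\le\|\cdot\|_1$ and $\tilde Q_i\le2Q_i$ give
$$
\tilde{\mathbb E}\|\zeta_i\|_2^2\le32\Lambda/k',\qquad\tilde{\mathbb E}\langle\zeta_i,W\rangle^2\le32\Lambda/k'\quad\text{for each fixed }W\text{ with }\|W\|_\infty\le1 .
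$$
By duality, the second bound implies $\|\tilde{\mathbb E}\zeta_i\|_1\le\sqrt{32\Lambda/k'}$. The rows are independent under $\tilde Q$, and $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$. Therefore
$$
\tilde{\mathbb E}\Big\|\sum_i\zeta_i\Big\|_1\le\sum_i\|\tilde{\mathbb E}\zeta_i\|_1+\sqrt N\Big(\sum_i\tilde{\mathbb E}\|\zeta_i-\tilde{\mathbb E}\zeta_i\|_2^2\Big)^{1/2}\le12N\sqrt{\Lambda/k'} .
$$
By Markov's inequality, (7) holds with probability at least $1/2$.

*The law $\tilde Q$ is close to $Q^0$.* Since $t\ln(1/t)\le1/e$, the negative part of $\ln(Q_i/Q_i^0)$ has $Q_i$-expectation at most $1/e$. Hence
$$
\mathrm{KL}(\tilde Q_i\|Q_i^0)\le\ln2+2\,\mathbb E_{Q_i}\Big(\ln\frac{Q_i}{Q_i^0}\Big)_+\le2+2k'\,\mathrm{KL}\big(P_i(Z)\,\|\,P_i(Z^0)\big).
$$
Summing over $i$ and using $k$-tightness,
$$
\mathrm{KL}(\tilde Q\|Q^0)\le2N+4k\,J(Z,Z^0)\le2N+6912N\tau .
$$
This bound does not depend on $k$.

Finally, for any event $\Omega$, the data-processing inequality gives
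$$
\mathrm{KL}(\tilde Q\|Q^0)\ge\tilde Q(\Omega)\ln\frac1{Q^0(\Omega)}-\ln2 .
$$
Taking $\Omega$ to be the event that the sketch fits $Z$ proves (8) with $C_1=14000$. ∎

**Proof of Theorem 6.** Let $\mathcal S$ be any finite subset of the separated family. It is $1$-tight by Lemma 13. Let $t$ be the least integer with $2^t>144s^2$. Applying Proposition 15 $t$ times gives a $2^t$-tight subset of size at least $e^{-C_1tN(1+\tau)}|\mathcal S|$. Its diameter is less than $\gamma\sqrt\Lambda/s$, so it has at most one element. Thus $|\mathcal S|\le e^{C_1tN(1+\tau)}$, and $t=O(\ln s)$ because $s\ge2$. ∎

## Appendix C. Proofs From Section 5.3

We use Selberg's inequality (see Bombieri, 1971). For nonzero vectors $\phi_1,\dots,\phi_N$ and any vector $g$ in a Hilbert space,
$$
\sum_i\frac{|\langle g,\phi_i\rangle|^2}{\sum_k|\langle\phi_i,\phi_k\rangle|}\le\|g\|^2 .
$$
The next lemma is related to the integrated kernel estimate of Ganguly and Sengupta (2026). We need explicit dependence on $d$.

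**Lemma 16.** In the Gaussian case, every $Z$ satisfies $\sum_{i,j}P_{ij}|z_i-z_j|^2\le Nd$.

*Proof.* Fix $j$ and consider the unit vectors of $L^2(\mathbb R^d)$ given by
$$
\phi_i(u)=\Big(\frac4\pi\Big)^{d/4}e^{-2|u-z_i|^2},\qquad g(u)=\Big(\frac4{7\pi}\Big)^{d/4}e^{-\frac27|u-z_j|^2}.
$$
Gaussian integration gives $\langle\phi_i,\phi_k\rangle=e^{-|z_i-z_k|^2}$ and $\langle g,\phi_i\rangle^2=(7/16)^{d/2}e^{-|z_i-z_j|^2/2}$. Selberg's inequality becomes
$$
\sum_iP_{ij}\,e^{|z_i-z_j|^2/2}\le(16/7)^{d/2}.
$$
Average over $j$ and apply Jensen's inequality to the probability weights $P_{ij}/N$. This gives $\frac1N\sum_{i,j}P_{ij}|z_i-z_j|^2\le d\ln(16/7)<d$. ∎

**Proof of Proposition 8.** Let $\bar z_i$ be the unique solution of $z=x_i+f(\ell(z))$. Every equilibrium satisfies
$$
|z_i-\bar z_i|\le\gamma|z_i-\bar z_i|+\gamma\Big(\sum_jP_{ij}|z_i-z_j|^2\Big)^{1/2}.
$$
Lemma 16 and $\gamma\le1/2$ give $\|Z-\bar Z\|_2\le2\gamma\sqrt{Nd}$. Two equilibria at mean distance at least $\varepsilon$ are at $\|\cdot\|_2$-distance at least $\varepsilon\sqrt N$. The open balls of radius $\varepsilon\sqrt N/2$ around the members of the family are therefore disjoint. They lie in a ball of radius $2\gamma\sqrt{Nd}+\varepsilon\sqrt N/2$ in $\mathbb R^{Nd}$, and comparing volumes proves the claim. ∎
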